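\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}

\title{Robust Generalized Method of Moments:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rohatgi and Syrgkanis showed that moment conditions can be solved efficiently to error $O(\sqrt\epsilon)$ when an $\epsilon$ fraction of the samples is adversarial. We give a short, self-contained proof. It rests on one inner-product identity: either a robust estimate of the moment is small, and the current point is near the truth, or a second robust mean gives a direction towards the truth. Following that direction yields a deterministic single-loop estimator, with no martingale, amplification or shrinking balls, and with a better dependence on the condition number. The same identity gives a short proof for the original algorithm. We also show that one condition, used in the original proof but missing from its printed assumption, cannot be dropped.
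\end{abstract}

\section{Introduction}

In econometrics and causal inference, a parameter $w^*\in\RR^d$ is often specified by requiring a known $\RR^p$-valued function of the data and the parameter to have mean zero. The standard example is instrumental variables regression, where the function is $g(w)=Z(Y-X^Tw)$. The Generalized Method of Moments (GMM) \cite{hansen} estimates $w^*$ by minimizing a norm of the average of the sample moments $g_1(w),\dots,g_n(w)$. It is therefore as fragile as a sample average, which one bad observation can move anywhere.

\paragraph{Robust GMM} Rohatgi and Syrgkanis \cite{rs} gave an efficient estimator that withstands $\epsilon n$ arbitrary samples. In their model, the mean Jacobian of the clean samples has least singular value at least $\lambda$, the Jacobians have scale $L$, the noise level is $\sigma$, and $\norm{w^*}\le R_0$. Their main theorem \cite[Theorem 5.5]{rs} says that if $(L/\lambda)^2\sqrt\epsilon\le1/9648$, then with probability $1-\delta$ their algorithm \textsc{Iterated-Gmm-Sever} achieves
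\begin{equation}\label{eq:goal}
\norm{\hat w-w^*}=O\big(\sigma(L^{3/2}/\lambda^2)\sqrt\epsilon\big)
\quad\text{in time}\quad \poly(n,d,p,T_\gamma)\cdot\log(1/\delta)\cdot\ell .
\end{equation}
Here $T_\gamma$ is the cost of finding a $\gamma$-approximate critical point. Throughout, we set
\[
\gamma=\sigma L^{3/2}\sqrt\epsilon,\qquad \ell=\log_2\big(2+R_0\sqrt L/(\sigma\sqrt\epsilon)\big),
\]
where the $2$ only keeps the logarithm at least $1$.

\paragraph{Our contribution} The theorem can be read as a statement about the estimation problem or as a statement about one algorithm. We prove both, and use no result of \cite{rs} or of robust statistics as a black box.
\begin{itemize}[leftmargin=1.5em]
\item Our shortest route to \eqref{eq:goal} is a deterministic descent (Theorem~\ref{thm:descent} and Corollary~\ref{cor:main}). The descent tolerates $\epsilon$ of order $(\lambda/L)^2$ instead of $(\lambda/L)^4$. Its error is $O(\sigma\sqrt{L\epsilon}/\lambda)$, which improves \eqref{eq:goal} by a factor $L/\lambda$.
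\item The same lemmas and Markov's inequality prove \eqref{eq:goal} for \textsc{Iterated-Gmm-Sever} itself, with its original thresholds and the constant $1/9648$ (Theorem~\ref{thm:sever}).
\end{itemize}
The hypothesis needs one correction. The assumption printed in \cite{rs} makes the \emph{mean} Jacobian Lipschitz, but the proof there uses Lipschitzness \emph{in mean square}. Under the printed version alone, no estimator satisfies \eqref{eq:goal} (Appendix~\ref{app:counter}). Our hypothesis is implied by the version that the original proof uses.

\paragraph{Techniques and Relation to [RS21]} The original proof compares, in norm, the gradients of the corrupted and clean GMM objectives. It deduces that the output is nearly critical for the clean objective, and then locates the near-critical points of that objective. Around this core are a coupling lemma and a case analysis for the filter, a stopped supermartingale, an amplification step, and an induction over shrinking balls.

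We keep an essential idea of \cite{rs}, namely which two vectors to estimate robustly at a point $w$: first the mean $u$ of the $g_i(w)$, and then the mean $h$ of the $\nabla g_i(w)^Tu$. But we never compare $h$ with the clean gradient. If $J$ is the clean mean Jacobian at $w^*$ and $\Delta=w-w^*$, then
\begin{equation}\label{eq:identity}
h\cdot\Delta=\norm u^2+u\cdot(J\Delta-u)+(h-J^Tu)\cdot\Delta .
\end{equation}
The last two terms contain all of the noise, corruption and nonlinearity. Unless $\norm u$ is already at the noise level, they cancel only a constant fraction of the first term. A small step along $-h$ then reduces the distance to $w^*$, so we can simply take that step and repeat. For the same reason $w$ cannot be a critical point of the filtered objective, which is what the original algorithm needs.

\paragraph{Further related work} Gradient descent with robustly estimated gradients was developed for averages of losses in \cite{psbr,sever}. The GMM objective is not such an average, and is not assumed convex. Our descent is a robust form of the nonlinear Landweber iteration. Stopping at a small residual, and showing that the error decreases until then, is the classical argument of Hanke, Neubauer and Scherzer \cite{hns}; identity \eqref{eq:identity} adapts their computation to an inexact residual and Jacobian.

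Section~\ref{sec:filter} is standard material, which we prove for completeness. Filtering comes from \cite{dkklms,practical}, and our mean-shift bound is the resilience argument of \cite{scv}. Weighted filters are analyzed in \cite{dk,hlz,zjs}, and one that needs no variance bound appears in \cite[Appendix A.2]{dkp}. Recently, Zhang and Singer \cite{zs} proved a local error bound for a reweighted GMM estimator by matrix multiplicative weights. The Jacobians of their moments do not depend on the data, so their setting does not include that of \cite{rs}. We know of no earlier alternative proof of \eqref{eq:goal}.

\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean and operator norms, and $B_R(w)$ for a closed ball. A \emph{weighting} is a vector $q\in[0,1]^n$, and its mass is $|q|=\sum_iq_i$. Subsets of $[n]$ are identified with their indicator vectors. For vectors $\xi_1,\dots,\xi_n$, let $\EE_q\xi$ and $\Cov_q(\xi)$ be the mean and covariance under the probabilities $q_i/|q|$. As in \cite{rs}, we treat evaluations of $g_i$ and $\nabla g_i$, and eigenvector computations, as exact polynomial-time operations.

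\begin{definition}
The \emph{spread} of $\xi$ under $q$ is $s_q=s_q(\xi)=\norm{\Cov_q(\xi)}^{1/2}$. The \emph{scores} are $\tau_i=(v\cdot(\xi_i-\EE_q\xi))^2$, where $v$ is a top unit eigenvector of $\Cov_q(\xi)$. Thus $\sum_iq_i\tau_i=|q|s_q^2$.
\end{definition}

\begin{definition}
A point $w$ of a ball $H$ is \emph{$\gamma$-critical} for $f$ if $\nabla f(w)\cdot(w-z)\le\gamma\norm{w-z}$ for all $z\in H$. A \emph{learner} is a routine that finds such a point, in time $T_\gamma$.
\end{definition}

\paragraph{Outline} Section~\ref{sec:model} states the model and Section~\ref{sec:filter} treats mean estimation. Section~\ref{sec:descent} gives the key lemma and derives \eqref{eq:goal} by descent. Section~\ref{sec:sever} is needed only for the statement about the original algorithm. All proofs are in the appendices.

\section{Robust GMM Model}\label{sec:model}

The input consists of differentiable functions $g_1,\dots,g_n:\RR^d\to\RR^p$ and parameters $\epsilon,\lambda,L,\sigma,R_0>0$ and $L_g\ge0$. Nothing further is required of the functions outside an unknown set $I$ of clean samples.

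\begin{assumption}\label{ass}
There are $I\subseteq[n]$ with $|I|\ge(1-\epsilon)n$ and $w^*\in B_{R_0}(0)$ as follows. Put $F(w)=\EE_Ig(w)$ and $J=\nabla F(w^*)$. For all unit vectors $a\in\RR^p$, $b\in\RR^d$ and all $w\in B_{2R_0}(0)$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \textbf{Strong identifiability.} $\norm{Jb}\ge\lambda$.
\item \textbf{Bounded-variance gradient.} $\EE_I(a^T\nabla g(w^*)b)^2\le L^2$.
\item \textbf{Bounded-variance noise.} $\EE_I(a\cdot g(w^*))^2\le\sigma^2L$.
\item \textbf{Well-specification.} $\norm{F(w^*)}\le\sigma\sqrt{L\epsilon}$.
\item \textbf{Lipschitz gradient.} $\norm{\nabla F(w)-J}\le L_g\norm{w-w^*}$.
\item \textbf{Stability of gradient.} $L_gR_0<\lambda/8$.
\item \textbf{Variance on the ball.} $\EE_I(a^T\nabla g(w)b)^2\le2L^2$.
\end{enumerate}
\end{assumption}

By (i) and (ii), $\lambda\le\norm J\le L$. Items (i)--(vi) are Assumption 3.1 of \cite{rs} as printed. The proof in \cite[Appendix A.1]{rs} applies (v) in the stronger form
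\[
\EE_I\big(a^T(\nabla g(w)-\nabla g(w^*))b\big)^2\le L_g^2\norm{w-w^*}^2 .
\]
This form implies (vii) by the triangle inequality in mean square, since $L+3L_gR_0\le\frac{11}8L\le\sqrt2L$. So we assume no more than the original proof does. Both instrumental variables applications in \cite{rs} bound the variance for all $w$ directly (Lemmas D.2 and E.2 there), so the correction does not affect them.

From now on, for a point $w$ we write $\Delta=w-w^*$ and $r=\norm\Delta$. The clean moment is nearly linear, and the two families of vectors that we will average have small spread (proof in Appendix~\ref{app:clean}).

\begin{lemma}\label{lem:clean}
Under Assumption~\ref{ass}, for all $w\in B_{2R_0}(0)$ and $u\in\RR^p$,
\begin{align*}
\norm{F(w)-J\Delta}&\le\sigma\sqrt{L\epsilon}+\tfrac3{16}\lambda r,
&\norm{\nabla F(w)-J}&\le\tfrac38\lambda,\\
s_I(g(w))&\le\sigma\sqrt L+\sqrt2Lr,
&s_I(\nabla g(w)^Tu)&\le\sqrt2L\norm u .
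\end{align*}
\end{lemma}

\section{The \textsc{Robust-Mean} Algorithm}\label{sec:filter}

Filtering relies on two facts. A heavy weighting with small spread has nearly the right mean. If instead the spread is large, the outliers carry at least half of the total score. The second fact follows from the first (proof in Appendix~\ref{app:filter}).

\begin{lemma}\label{lem:filter}
Let $\eta\le1/40$. Let $q$ be a weighting and $I$ a set, with $|q|,|I|\ge(1-\eta)n$. For any vectors $\xi_1,\dots,\xi_n$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\norm{\EE_q\xi-\EE_I\xi}\le2\sqrt\eta\,(s_q+s_I)$.
\item If $s_q\ge2s_I$, the scores under $q$ satisfy $\sum_{i\in I}q_i\tau_i\le\sum_{i\notin I}q_i\tau_i$.
\end{enumerate}
\end{lemma}

The spread of the clean moments depends on the unknown distance $r$. We therefore use a filter that is not told the spread, Algorithm~\ref{alg:mean} (proof in Appendix~\ref{app:mean}).

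\begin{algorithm}[h]
\caption{\textsc{Robust-Mean}$(\xi_1,\dots,\xi_n)$}\label{alg:mean}
\begin{algorithmic}[1]
\State $q\gets(1,\dots,1)$
\While{$|q|\ge(1-2\epsilon)n$}
\State Record $q$, and leave the loop if $s_q=0$
\State Compute the scores under $q$, and set $q_i\gets q_i\,(1-\tau_i/\max_{j:q_j>0}\tau_j)$ for all $i$
\EndWhile
\State \textbf{return} $\EE_q\xi$ for a recorded $q$ of least spread
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mean}
Let $\epsilon\le1/80$ and $|I|\ge(1-\epsilon)n$. Then \textsc{Robust-Mean} makes at most $n$ updates, and its output is within $9\sqrt\epsilon\,s_I(\xi)$ of $\EE_I\xi$.
\end{lemma}

\section{The \textsc{Gmm-Descent} Algorithm}\label{sec:descent}

Our estimator is Algorithm~\ref{alg:descent}. It computes two robust means per step and stops when the first is small.

\begin{algorithm}[h]
\caption{\textsc{Gmm-Descent}$(g_1,\dots,g_n,\epsilon,L,\sigma)$}\label{alg:descent}
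\begin{algorithmic}[1]
\State $w\gets0$
\Loop
\State $u\gets\textsc{Robust-Mean}(g_1(w),\dots,g_n(w))$
\State \textbf{if} $\norm u\le140\,\sigma\sqrt{L\epsilon}$ \textbf{then return} $w$
\State $h\gets\textsc{Robust-Mean}(\nabla g_1(w)^Tu,\dots,\nabla g_n(w)^Tu)$
\State $w\gets w-h/(16L^2)$
\EndLoop
\end{algorithmic}
\end{algorithm}

The key lemma is the quantitative form of \eqref{eq:identity}. It uses only $\norm{J\Delta}\ge\lambda r$ (proof in Appendix~\ref{app:key}).

\begin{lemma}\label{lem:key}
Suppose that $u\in\RR^p$, $h\in\RR^d$ and $\nu>0$ satisfy
\begin{equation}\label{eq:approx}
\norm{u-J\Delta}\le\nu+\tfrac15\lambda r,\qquad \norm{h-J^Tu}\le\tfrac25\lambda\norm u .
\end{equation}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\norm u\le14\nu$, then $r\le19\nu/\lambda$.
\item If $\norm u>14\nu$, then $h\cdot\Delta\ge\norm u^2/8\ge\lambda^2r^2/16$.
\end{enumerate}
In particular, if $h\cdot\Delta\le\gamma r$, then $r\le\max(19\nu/\lambda,\,16\gamma/\lambda^2)$.
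\end{lemma}

Part (a) justifies the stopping rule, and part (b) shows that every step makes progress (proof in Appendix~\ref{app:descent}).

\begin{theorem}\label{thm:descent}
Suppose that Assumption~\ref{ass} holds and $(L/\lambda)\sqrt\epsilon\le1/1040$. Then \textsc{Gmm-Descent} stops after $O((L/\lambda)^2\ell)$ iterations, each taking time $\poly(n,d,p)$, and its output satisfies
\[
\norm{\hat w-w^*}\le190\,\sigma\sqrt{L\epsilon}/\lambda .
\]
\end{theorem}

If even one sample may be corrupted, then $(L/\lambda)^2\le1/\epsilon\le n$. Otherwise classical GMM suffices. This gives \eqref{eq:goal} with no probability of failure (proof in Appendix~\ref{app:main}).

\begin{corollary}\label{cor:main}
Suppose that Assumption~\ref{ass} holds and $(L/\lambda)^2\sqrt\epsilon\le1/9648$. Then a point $\hat w$ with $\norm{\hat w-w^*}\le190\,\sigma(L^{3/2}/\lambda^2)\sqrt\epsilon$ can be computed deterministically, with at most one call to the learner, in time $\poly(n,d,p,T_\gamma)\cdot\ell$.
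\end{corollary}

\section{The \textsc{Iterated-Gmm-Sever} Algorithm}\label{sec:sever}

We now recall the algorithm of \cite{rs}, with the outer loop as specified in its Appendix C.4.

\begin{itemize}[leftmargin=1.5em]
\item \textbf{Filtering} a set $S$ by vectors $\xi_i$ at level $M$ does nothing if $s_S(\xi)^2\le24M$. Otherwise it draws a uniform threshold in $[0,\max_{i\in S}\tau_i]$ and deletes from $S$ the indices with larger score.

\item A \textbf{run} (\textsc{Gmm-Sever}) on a ball of radius $R$ starts from $S=[n]$. It obtains from the learner a $\gamma$-critical point $w$ of $\norm{\EE_Sg(\cdot)}^2$ in the ball, and sets $u=\EE_Sg(w)$. It filters by $\nabla g_i(w)^Tu$ at level $L^2\norm u^2$, and then by $g_i(w)$ at level $\sigma^2L+4L^2R^2$. As soon as $S$ changes, it goes back to the learner. If neither filter changes $S$, it outputs $w$. We say that the run \emph{fails} if $|S|$ ever drops below $(1-11\epsilon)n$, and \emph{succeeds} otherwise. (A run that empties $S$ stops there.)

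\item A \textbf{stage} (\textsc{Amplified-Gmm-Sever}) makes independent runs on one ball until one succeeds or $\lceil\log_{10}(1/\delta')\rceil$ have been made, and returns the last output. Here $\delta'$ is a small constant times $\delta/\ell$; we take $\delta'=\delta/(4\ell)$.

\item The \textbf{outer loop} starts with the ball $B_{R_0}(0)$. On a ball of radius $R$ it performs a stage, obtaining $w$, and computes
\[
\Phi(R)=2416\,\gamma/\lambda^2+2412\,(L/\lambda)^2\sqrt\epsilon\,R .
\]
It returns $w$ if $\Phi(R)>R/2$, and otherwise continues with the ball $B_{\Phi(R)}(w)$.
\end{itemize}

Call a ball \emph{admissible} if it contains $w^*$ and lies in $B_{2R_0}(0)$. Lemmas~\ref{lem:filter} and~\ref{lem:key} apply directly to a run on such a ball (proof in Appendix~\ref{app:run}).

\begin{lemma}\label{lem:run}
Suppose that Assumption~\ref{ass} holds and $(L/\lambda)^2\sqrt\epsilon\le1/9648$. A run on an admissible ball of radius $R$ succeeds with probability at least $9/10$. If it succeeds, its output is within $\Phi(R)$ of $w^*$.
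\end{lemma}

Iterating gives the main theorem of \cite{rs} for the original algorithm (proof in Appendix~\ref{app:sever}).

\begin{theorem}\label{thm:sever}
Suppose that Assumption~\ref{ass} holds and $(L/\lambda)^2\sqrt\epsilon\le1/9648$, and let $0<\delta<1$. With probability at least $1-\delta$, \textsc{Iterated-Gmm-Sever} stops within time $\poly(n,d,p,T_\gamma)\cdot(\ell+\log(1/\delta))$ and returns $\hat w$ with
\[
\norm{\hat w-w^*}\le4832\,\sigma(L^{3/2}/\lambda^2)\sqrt\epsilon .
\]
\end{theorem}

Aborting at this time limit makes the time bound unconditional and keeps the guarantee. With no limit, the algorithm always makes $O(\ell\log(1/\delta'))$ runs; this is the count that \cite{rs} reports with $\delta$ in place of $\delta'$.

\begin{thebibliography}{99}

\bibitem{practical} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart. Being robust (in high dimensions) can be practical. In \emph{ICML}, 2017.

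\bibitem{dkklms} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high-dimensions without the computational intractability. \emph{SIAM Journal on Computing}, 48(2):742--864, 2019.

\bibitem{sever} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, J.~Steinhardt, and A.~Stewart. Sever: A robust meta-algorithm for stochastic optimization. In \emph{ICML}, 2019.

\bibitem{dk} I.~Diakonikolas and D.~Kane. Recent advances in algorithmic high-dimensional robust statistics. arXiv:1911.05911, 2019.

\bibitem{dkp} I.~Diakonikolas, D.~Kane, and A.~Pensia. Outlier robust mean estimation with subgaussian rates via stability. arXiv:2007.15618, 2020.

\bibitem{hns} M.~Hanke, A.~Neubauer, and O.~Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. \emph{Numerische Mathematik}, 72:21--37, 1995.

\bibitem{hansen} L.~P.~Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica}, 50:1029--1054, 1982.

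\bibitem{hlz} S.~Hopkins, J.~Li, and F.~Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. arXiv:2007.15839, 2020.

\bibitem{psbr} A.~Prasad, A.~S.~Suggala, S.~Balakrishnan, and P.~Ravikumar. Robust estimation via robust gradient estimation. arXiv:1802.06485, 2018.

\bibitem{rs} D.~Rohatgi and V.~Syrgkanis. Robust generalized method of moments: A finite sample viewpoint. arXiv:2110.03070, 2021. Also in \emph{NeurIPS}, 2022. Our numbering and comments refer to the arXiv version.

\bibitem{scv} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. In \emph{ITCS}, 2018.

\bibitem{zs} L.~Zhang and A.~Singer. Robust moment-based estimation via spectral gradient reweighting. arXiv:2605.27718, 2026.

\bibitem{zjs} B.~Zhu, J.~Jiao, and J.~Steinhardt. Robust estimation via generalized quasi-gradients. arXiv:2005.14073, 2020.

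\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:model}}

\subsection{Proof of Lemma~\ref{lem:clean}}\label{app:clean}

\begin{proof}
Since $r\le3R_0$, items (v) and (vi) give $\norm{\nabla F(w^*+t\Delta)-J}\le\frac38\lambda t$ for $t\in[0,1]$. The case $t=1$ is the second bound. For $i\in I$, the derivative of $g_i$ is bounded on the ball by (vii), so
\[
g_i(w)=g_i(w^*)+\int_0^1\nabla g_i(w^*+t\Delta)\,\Delta\,dt .
\]
Averaging over $I$, subtracting $J\Delta$ and using (iv) gives the first bound. Minkowski's inequality applied to the same formula, with (iii) and (vii), gives $(\EE_I(a\cdot g(w))^2)^{1/2}\le\sigma\sqrt L+\sqrt2Lr$ for every unit $a$. A variance is at most a second moment, so the third bound follows. The fourth follows in the same way from (vii).
\end{proof}

\subsection{Item (vii) cannot be dropped}\label{app:counter}

This example is not used in any proof. Let $d=p=1$, $\epsilon=1/n$, $\theta_1=0$ and $\theta_2=2\pi$. Define
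\[
g_j(w)=(n-1)(w-\theta_j)-(n-2)\sin w\quad(j=1,2),\qquad g_i(w)=\sin w\quad(3\le i\le n).
\]
For $j=1,2$ let $I_j=\{j,3,\dots,n\}$. Then $\EE_{I_j}g(w)=w-\theta_j$, and every $i\in I_j$ has $g_i(\theta_j)=0$ and $g_i'(\theta_j)=1$. So the same input satisfies (i)--(vi) both for $w^*=0$ and for $w^*=2\pi$, with $\lambda=L=\sigma=1$, $L_g=0$ and $R_0=2\pi$. For one of these two values, any given estimator errs by at least $\pi$ with probability at least $1/2$. For large $n$ this contradicts the error $O(n^{-1/2})$ in \eqref{eq:goal}.

\section{Proofs for Section~\ref{sec:filter}}

\subsection{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

\begin{proof}
(a) Let $c$ equal $q$ on $I$ and $0$ elsewhere, and let $m$ be either $q$ or the indicator of $I$. Then $c\le m$ coordinatewise, $|m|-|c|\le\eta n$, and $|c|\ge n/2$. For a unit vector $a$, put $x_i=a\cdot(\xi_i-\EE_m\xi)$. Since $\sum_im_ix_i=0$, Cauchy--Schwarz gives
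\[
\Big|\sum_ic_ix_i\Big|=\Big|\sum_i(m_i-c_i)x_i\Big|\le\sqrt{\eta n}\,\Big(\sum_im_ix_i^2\Big)^{1/2}\le n\sqrt\eta\,s_m .
\]
Hence $\norm{\EE_c\xi-\EE_m\xi}\le2\sqrt\eta\,s_m$. Add the bounds for the two choices of $m$.

(b) By (a) and $s_I\le s_q/2$,
\[
\sum_{i\in I}q_i\tau_i\le n\,\EE_I\tau\le n\big(s_I^2+\norm{\EE_I\xi-\EE_q\xi}^2\big)\le n\big(\tfrac14+9\eta\big)s_q^2\le\tfrac12|q|s_q^2=\tfrac12\sum_iq_i\tau_i .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mean}}\label{app:mean}

\begin{proof}
Each update sets a positive weight to zero, so the loop ends within $n$ updates. Suppose that every recorded $q$ has $s_q>2s_I$. By Lemma~\ref{lem:filter}(b) with $\eta=2\epsilon$, each update removes no more mass from $I$ than from its complement. The complement starts with mass at most $\epsilon n$, so $|q|\ge(1-2\epsilon)n$ throughout. Then neither exit from the loop is ever taken, a contradiction. So the chosen $q$ has $s_q\le2s_I$, and Lemma~\ref{lem:filter}(a) bounds the error by $2\sqrt{2\epsilon}\cdot3s_I\le9\sqrt\epsilon\,s_I$.
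\end{proof}

\section{Proofs for Section~\ref{sec:descent}}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
From $\lambda r\le\norm{J\Delta}\le\norm u+\nu+\frac15\lambda r$ we get $\lambda r\le\frac54(\norm u+\nu)$, which gives (a). By \eqref{eq:identity}, \eqref{eq:approx} and this bound,
\[
h\cdot\Delta\ge\norm u\big(\norm u-\nu-\tfrac35\lambda r\big)\ge\tfrac14\norm u\big(\norm u-7\nu\big).
\]
If $\norm u>14\nu$, the right side is at least $\norm u^2/8$, and $\lambda r\le\frac54\cdot\frac{15}{14}\norm u\le\sqrt2\norm u$. This gives (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:descent}}\label{app:descent}

\begin{proof}
Consider an iterate $w$ with $r\le R_0$, as holds initially. Then $w\in B_{2R_0}(0)$. Let $u$ and $h$ be the two robust means at $w$. Since $9\sqrt2L\sqrt\epsilon\le\lambda/80$, Lemmas~\ref{lem:mean} and~\ref{lem:clean} give
\[
\norm{u-F(w)}\le9\sigma\sqrt{L\epsilon}+\tfrac1{80}\lambda r,\qquad\norm{h-\nabla F(w)^Tu}\le\tfrac1{80}\lambda\norm u .
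\]
Together with the first two bounds of Lemma~\ref{lem:clean}, this yields \eqref{eq:approx} with $\nu=10\sigma\sqrt{L\epsilon}$. If the algorithm stops at $w$, Lemma~\ref{lem:key}(a) is the claimed error bound.

Otherwise Lemma~\ref{lem:key}(b) applies. Also $\norm h\le(L+\frac25\lambda)\norm u\le\sqrt2L\norm u$. So the distance $r_+$ from the next iterate to $w^*$ satisfies
\[
r_+^2=r^2-\frac{h\cdot\Delta}{8L^2}+\frac{\norm h^2}{256L^4}\le r^2-\frac{\norm u^2}{128L^2}\le\Big(1-\frac{\lambda^2}{256L^2}\Big)r^2 .
\]
In particular $r_+\le R_0$, so the argument applies to every iterate. Since $r_+^2\ge0$, a step is taken only when $r^2\ge\norm u^2/(128L^2)\ge\sigma^2\epsilon/L$. As $r^2$ starts at most $R_0^2$ and contracts at the displayed rate, there are $O((L/\lambda)^2\ell)$ steps.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:main}

\begin{proof}
Recall that $L/\lambda\ge1$. If $\epsilon\ge1/n$, apply Theorem~\ref{thm:descent} and note that $(L/\lambda)^2\le1/\epsilon\le n$. If $\epsilon<1/n$, then $I=[n]$, so $F$ is known. Return a $\gamma$-critical point $w$ of $\norm F^2$ in $B_{R_0}(0)$. By Lemma~\ref{lem:clean}, $u=F(w)$ and $h=\nabla F(w)^Tu$ satisfy \eqref{eq:approx} with $\nu=\sigma\sqrt{L\epsilon}$. Criticality gives $2h\cdot\Delta\le\gamma r$, so $r\le19\gamma/\lambda^2$ by Lemma~\ref{lem:key}.
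\end{proof}

\section{Proofs for Section~\ref{sec:sever}}

\subsection{Proof of Lemma~\ref{lem:run}}\label{app:run}

\begin{proof}
Every point of the ball has $r\le2R$, and $(\sigma\sqrt L+2\sqrt2LR)^2\le3(\sigma^2L+4L^2R^2)$. So Lemma~\ref{lem:clean} gives $s_I^2\le3M$ in every filter call, where $M$ is the level of the call. We use Lemma~\ref{lem:filter} with $\eta=11\epsilon$.

\emph{Probability.} Consider the calls that begin with $|S|\ge(1-11\epsilon)n$ and $s_S^2>24M$. Let $G$ be the total number of indices of $I$ that they delete. Such a call deletes each $i\in S$ with probability proportional to $\tau_i$, and it has $s_S\ge2s_I$. By Lemma~\ref{lem:filter}(b), given the past, it deletes in expectation no more indices inside $I$ than outside. Summing over these calls, of which there are at most $n$, gives $\EE G\le\epsilon n$. In a failed run they delete more than $11\epsilon n$ indices, so $G>10\epsilon n$. By Markov's inequality this has probability at most $1/10$.

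\emph{Accuracy.} At the end of a successful run, both filters have $s_S^2\le24M$. By Lemma~\ref{lem:filter}(a), each of the two means over $S$ is within $2\sqrt{11\epsilon}(\sqrt{24}+\sqrt3)\sqrt M\le44\sqrt{\epsilon M}$ of the mean over $I$. With $h=\EE_S\nabla g(w)^Tu$, this reads
\[
\norm{u-F(w)}\le44\sqrt\epsilon\,(\sigma\sqrt L+2LR),\qquad\norm{h-\nabla F(w)^Tu}\le44L\sqrt\epsilon\,\norm u\le\tfrac1{40}\lambda\norm u .
\]
By Lemma~\ref{lem:clean}, \eqref{eq:approx} holds with $\nu=45\sigma\sqrt{L\epsilon}+88LR\sqrt\epsilon$. The gradient of $\norm{\EE_Sg(\cdot)}^2$ at $w$ is $2h$, so criticality gives $2h\cdot\Delta\le\gamma r$. Lemma~\ref{lem:key} and $\lambda\le L$ now give $r\le\max(19\nu/\lambda,16\gamma/\lambda^2)\le\Phi(R)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sever}}\label{app:sever}

\begin{proof}
The radii are deterministic and at least halve from one stage to the next, while $\Phi\ge\gamma/\lambda^2\ge\sigma\sqrt{\epsilon/L}$. So the number of stages is some fixed $K\le1+\ell\le2\ell$.

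\emph{Correctness.} The first ball is admissible. By Lemma~\ref{lem:run}, a stage on an admissible ball ends in a successful run with probability at least $1-\delta'$. The next ball, if there is one, then contains $w^*$ and has radius at most $R_0/2$, so it is admissible too. Thus all stages end in success with probability at least $1-K\delta'\ge1-\delta/2$. In that event the error is at most $\Phi(R)$, where $R$ is the last radius. The hypothesis on $\epsilon$ and the stopping rule give
\[
\Phi(R)\le2416\,\gamma/\lambda^2+R/4\le2416\,\gamma/\lambda^2+\Phi(R)/2,
\]
so $\Phi(R)\le4832\,\gamma/\lambda^2$.

\emph{Runtime.} A run calls the learner at most $n+1$ times, so it takes time $\poly(n,d,p,T_\gamma)$. Let $N=2K+\lceil\log_5(2/\delta)\rceil$. If all stages end in success but more than $N$ runs are made, then at least $N-K$ of the first $N$ runs fail on admissible balls. By Lemma~\ref{lem:run} and a union bound over their positions, this has probability at most $2^N10^{K-N}\le\delta/2$.
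\end{proof}

\end{document}
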